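# Distribution-free Meta Learning for High-dimensional Ising Model Selection Using Four Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the support union of a family of Ising models on $p$ nodes from $K$ tasks with $n$ samples each, when the task parameters follow an unknown, arbitrary distribution. We assume only that the union has maximum degree $d$, that node weights are at most $\omega$, and that every edge has root mean square coupling at least $\gamma$. We prove that four samples per task are necessary and sufficient. With three, the data can have the same law for every graph of degree at most $d$. With $n\ge4$, a deterministic algorithm recovers the union at any temperature, in time nearly quadratic in $p$, from $K=O_{d,\omega}\big((\gamma^{-2}+n^{-2}\gamma^{-4})\log p\big)$ tasks. This rate is minimax optimal in $p$, $n$ and $\gamma$. Four samples also suffice for Markov random fields with any finite alphabet and any interaction order $\ell$, in time nearly $p^\ell$. The analysis rests on a pinning lemma for samples that are conditioned to agree.

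## 1 Introduction

Estimating the graph of an Ising model is a basic problem in high-dimensional statistics, and for a single model it is well understood. For bounded degree $d$, order $\log p$ samples are necessary [16]. They suffice for exhaustive search, which takes time $p^{d+O(1)}$ [3], and for $\ell_1$-regularized logistic regression under an incoherence condition [15]. Bresler [2] gave a nearly quadratic time algorithm that needs neither incoherence nor correlation decay. Later work improved the dependence on $d$ and treated general discrete Markov random fields [8, 9, 19, 20].

Data often come instead from many related tasks, each of which supplies far fewer than $\log p$ samples. Xie and Honorio [21] formulated this as a meta learning problem, following work on precision matrices [22]. Each task has its own random parameters, and the learner estimates the union of their supports in order to use it on a novel task. They showed that logistic regression on the pooled data succeeds with a constant number of samples per task and order $d^3\log p$ tasks. Their theorem needs incoherence. It also needs the population gradient of the pooled loss to vanish, up to sampling error, at a common parameter vector [21, Assumption 4.3]. A mixture of Ising models is generally not an Ising model, so this is a strong restriction on the task distribution. This raises two questions. How many samples per task are needed when the task distribution is arbitrary? Can that number be attained without exhaustive search?

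To our knowledge, earlier results do not answer either question. Multi-task methods such as [7] fit a model to every task. Tan et al. [17] use replicates to remove subject-specific latent effects, but their subjects share the same couplings. Identifying a general mixture of $N$ distributions from grouped samples takes groups of size $2N-1$ [18], and here $N$ is unbounded. Aliakbarpour et al. [1] determined the least number of samples per task for a different problem, the meta learning of linear representations for halfspaces.

We answer both questions. Three samples per task can carry no information about the graph, however many tasks there are. Four samples per task suffice, with $O(\log p)$ tasks and $O(p^2\log^2p)$ operations when $d,\omega,\gamma$ are fixed. Couplings may change sign or vanish from task to task, and external fields may vary with them. The number four does not depend on the degree or the temperature. We also find the optimal trade-off between tasks and samples per task, and show that with four samples the number of tasks must in general be exponential in $d$, even for small $\omega$. The algorithm covers larger alphabets and hyperedges, two extensions proposed in [21].

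Several ingredients are known. Squared dependence has an unbiased estimator based on four samples, which Canonne et al. [4] use for conditional independence testing. Combining it with exhaustive search as in [3] is straightforward. Our lower bound on the dependence between a node and its neighbors adapts arguments from [2, 8].

The difficulty lies in avoiding exhaustive search. With four samples, we condition on a set of nodes by requiring the samples to agree there. This reweights the tasks by factors that can be exponential in the size of the set. The entropy arguments behind the greedy algorithms [2, 8] and the classical pinning lemma [11, 14] then do not apply. We prove a pinning lemma that holds under this reweighting, and combine it with Clarkson's method of doubling weights [5]. Controlling an overlap by convexity, as our lemma does, is a familiar idea in spin glass theory [13]. Samples conditioned to agree also appear in recent work on sampling from mean-field models [10].

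## 2 Preliminaries

Appendix A collects the notation and the constants.

### 2.1 Ising Models and Discrete Markov Random Fields

**Definition 2.1.** Let $V=\{1,\dots,p\}$, and let $\mathcal X$ be an alphabet of size $Q\ge2$. A Markov random field of order $\ell\ge2$ is a distribution
$$\mathbb P_\theta(x)\propto\exp\Big\{\sum_{I\subseteq V,\ 1\le|I|\le\ell}\theta_I(x_I)\Big\},\qquad x\in\mathcal X^V .$$
We use the canonical form, in which each potential $\theta_I$ sums to zero in each of its arguments. The *weight* of a node $r$ is $\sum_{I\ni r}\|\theta_I\|_\infty$. The *squared strength* of a pair $\{r,s\}$ is
$$\rho_{rs}(\theta)=\sum_{I\supseteq\{r,s\}}\|\theta_I\|_\infty^2 .$$

The canonical form exists and is unique [8]. The Ising model is the case $\mathcal X=\{-1,+1\}$, $\ell=2$, with potentials $\theta_{rs}x_rx_s$ and $\theta_rx_r$. In that case $\rho_{rs}=\theta_{rs}^2$.

### 2.2 Neighborhood-based Conditional Covariances

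For $J\subseteq V$, let $\phi_J(x)\in\{0,1\}^{\mathcal X^J}$ be the indicator vector of $x_J$. We identify a node with the corresponding singleton. Define
$$\Sigma_{JJ'}(\theta,x_A)=\operatorname{Cov}_\theta\big(\phi_J(X),\phi_{J'}(X)\mid X_A=x_A\big).$$
For four independent samples $X^1,\dots,X^4$ from $\mathbb P_\theta$, put
$$Y_A=\mathbf 1\{X^1_A=X^2_A=X^3_A=X^4_A\},\qquad Z_J=\tfrac12\big\langle\phi_J(X^1)-\phi_J(X^2),\ \phi_J(X^3)-\phi_J(X^4)\big\rangle .$$
Then $Z_rZ_J=\langle B^{12},B^{34}\rangle$, where
$$B^{ij}=\tfrac12\big(\phi_r(X^i)-\phi_r(X^j)\big)\big(\phi_J(X^i)-\phi_J(X^j)\big)^T,\qquad \|B^{ij}\|_F\le1 .$$
Given that all four samples equal $x_A$ on $A$, the matrices $B^{12}$ and $B^{34}$ are independent with mean $\Sigma_{rJ}$. Therefore
$$\mathbb E[Y_AZ_rZ_J\mid\theta]=\sum_{x_A}\mathbb P_\theta(x_A)^4\,\|\Sigma_{rJ}(\theta,x_A)\|_F^2 .\tag{1}$$
This quantity is nonnegative, so different tasks cannot cancel.

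## 3 Generative Model and Reweighting Estimation Method

### 3.1 Generative Model for Meta Learning

**Definition 3.1.** A family of random Markov random fields consists of i.i.d. parameters $\theta^{(1)},\dots,\theta^{(K)}$ from an unknown *task distribution* $P$. For each $k$ we observe $n$ independent samples from $\mathbb P_{\theta^{(k)}}$. The *support union* is
$$S=\big\{\{r,s\}:P(\rho_{rs}>0)>0\big\},$$
and $S_r$ is the set of neighbors of $r$ in $S$.

For Ising models without external fields, this is the generative model of [21], written without a distinguished common parameter.

### 3.2 Reweighting Estimation Method

**Estimating the Support Union from $K$ Tasks.** Let $m=\lfloor n/4\rfloor$, and form four disjoint groups of $m$ samples in each task. Let $\hat{\mathbb E}$ denote the average over all tasks and all $m^4$ quadruples containing one sample from each group.

Fix a node $r$. A *block* is a nonempty subset of $V\setminus r$ with at most $\ell-1$ elements, and $\mathcal J$ is the set of blocks. For Ising models, blocks are single nodes. For $J\in\mathcal J$ and $A\subseteq V\setminus r$, define
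$$D(J\mid A)=\mathbb E[Y_AZ_rZ_J],\qquad \hat D(J\mid A)=\hat{\mathbb E}[Y_AZ_rZ_J].$$
The method uses constants $\varepsilon,\zeta,T,\eta$, computed in Appendix A from the parameters in Section 4.1. We say that $A$ *passes* if $\max_J\hat D(J\mid A)\le\eta$.

**Algorithm 1** (for node $r$). Start with the uniform distribution $q$ on $\mathcal J$, and repeat the following steps.

1. Let $H=\{s:\sum_{J\ni s}q_J\ge\varepsilon\}$. If $H$ passes, stop and output
$$\hat S_r=\{s\in H: H\setminus s\text{ does not pass}\}.$$
2. Let $R=\sum_Jq_JY_J$ be the overlap of the four samples. For $0\le t<T$ and $J\in\mathcal J$, compute
$$\hat D_t(J)=\hat{\mathbb E}\big[Y_HR^tZ_rZ_J\big],\qquad \mathcal C_t=\Big\{J:\hat D_t(J)\ge\zeta\max_{J'}\hat D_t(J')\Big\}.$$
3. Choose $t$ minimizing $q(\mathcal C_t)$. Double $q_J$ for every $J\in\mathcal C_t$ and renormalize.

The algorithm reports failure if Step 3 is executed more than $6\ell d^{\ell-1}\log p$ times.

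**Estimating the Support of the Novel Task.** Given $n'$ samples from a novel Ising task, we use constrained logistic regression as in [20], restricted to the estimated neighborhood:
$$\hat\theta_{r\cdot}\in\operatorname*{arg\,min}_{\|\vartheta\|_1\le\omega}\ \frac1{n'}\sum_{i=1}^{n'}\log\Big(1+\exp\big(-2x_{i,r}\langle\vartheta,(1,x_{i,\hat S_r})\rangle\big)\Big).\tag{2}$$

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1** (Degree). $|S_r|\le d$ for every $r$, where $d\geq 1$.

**Assumption 4.2** (Node weight). With $P$-probability one, every node has weight at most $\omega$.

**Assumption 4.3** (Edge strength). $\mathbb E_P[\rho_{rs}]\ge\gamma^2$ for every $\{r,s\}\in S$.

When $P$ is a point mass, these are the usual assumptions for learning one model. The bound $\omega$ is arbitrary, so long-range correlations are allowed. We call $P$ *admissible* if it satisfies all three assumptions.

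### 4.2 Main Theorems

Throughout, $c$ denotes a positive absolute constant whose value may change between statements.

#### 4.2.1 Support Union Recovery

**Theorem 4.4.** *Let $P$ be admissible, $n\ge4$ and $0<\delta<1/2$.*

*(a) Put $C=\exp\{(dQe^{\omega})^{c\ell}\}$. If*
$$K\ge C\Big(\frac1{\gamma^2}+\frac1{n^2\gamma^4}\Big)\log\frac p\delta,\tag{3}$$
*then with probability at least $1-\delta$, Algorithm 1 returns $\hat S_r=S_r$ for every $r\in V$. It uses at most $Cn^4Kp^{\ell}\log p$ arithmetic operations in total.*

*(b) The exhaustive method, which outputs a smallest passing set of size at most $d$ for a suitable threshold $\eta$, has the same recovery guarantee with $C$ replaced by $Q^{6d}(dQe^\omega)^{c\ell}$. For Ising models this constant is $e^{O(d+\omega)}$.*

*Sketch of Proof for Theorem 4.4.* Let $A_t$ consist of $H$ and $t$ blocks drawn from $q$. Then $\hat D_t(J)$ is the average of $\hat D(J\mid A_t)$. Let $W_t$ be the total squared strength of the edges from $r$ to nodes outside $A_t$, with each task weighted by its probability of agreement on $A_t$. For every $t$, some block inside $S_r$ has a score of order $W_t$.

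The probability of agreement is a moment of the overlap. The ratios of consecutive moments lie in $[0,1]$, and their increments dominate the variance of the overlap under the reweighted law. These variances therefore sum to at most one. Each of them in turn controls the conditional covariances between typical blocks. So for some $t<T$, the $q$-average score is much smaller than $W_t$.

Thus Step 3 doubles the weight of a block inside $S_r$ while increasing the total weight only slightly. This can happen only $O(\log p)$ times. The full proof is in Appendix C. ∎

*Remark.* The proof also covers independent tasks with different laws, including any fixed list of $K$ models. One takes $P$ to be the average of these laws.

#### 4.2.2 Necessary Conditions for Support Union Recovery

The number four cannot be lowered, even for Ising models.

**Theorem 4.5.** *Let $\nu=\min\{\omega/12,1/6\}$ and $\gamma\le\nu^2/\sqrt{2d}$. For every graph $G$ on $V$ of maximum degree at most $d$, there is an admissible Ising task distribution with support union $G$, such that the law of three samples from a task is the same for all $G$. If external fields are required to vanish and $d\ge2$, the same holds for a family of $2^{\lfloor p/3\rfloor}$ graphs.*

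Hence for $n\le3$ and any $K$, no estimator does better on these families than guessing. The next result bounds the number of tasks.

**Theorem 4.6.** *Suppose an estimator recovers $S$ with probability greater than $1/2$ for every admissible Ising task distribution without external fields.*

*(a) If $p\ge16$ and $\gamma\le\omega/2$, then*
$$K\ge\frac14\max\Big\{\frac{\omega^2}{\gamma^2},\frac1{n^2\gamma^4}\Big\}\log p .$$

*(b) There is $\gamma_0(d,\omega)>0$ such that, if $n\le(d-1)/4$, $p\ge16(d+1)$ and $\gamma\le\gamma_0$, then*
$$K\ge\frac{c\,e^{d/8}}{n^4\gamma^4}\log\Big\lfloor\frac p{d+1}\Big\rfloor .$$

Part (a) matches (3) for fixed $d$ and $\omega$. For $n=4$, fixed $\omega$, large $d$, $p\ge d^2$ and small $\gamma$, part (b) and Theorem 4.4(b) show that the minimax number of tasks is $e^{\Theta(d)}\gamma^{-4}\log p$. In particular, the polynomial factor $d^3$ in [21] does not extend to arbitrary task distributions.

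*Sketch of Proof for Theorems 4.5 and 4.6.* Theorem 4.5 is built from a two-node family whose three-sample law is affine in a parameter (Appendix B). Theorem 4.6(a) uses edges with random signs and edges that are rarely present. For part (b), we remove one edge from a clique. Except on an event of probability $e^{-\Omega(d)}$, the sufficient statistic of that edge is a function of the other sufficient statistics. A change of task distribution can then imitate the edge. The full proofs are in Appendix D. ∎

#### 4.2.3 Support Recovery for Novel Task

Once $S$ is known, the standard analysis of (2), as in [20], completes the two-step procedure without an incoherence condition.

**Proposition 4.7.** *Fix $r$ and suppose $\hat S_r=S_r$. Let the novel Ising task have support in $S$ and node weights at most $\omega$. If*
$$n'\ge c\,\omega^2e^{8\omega}\xi^{-4}\log(2d/\delta),$$
*then with probability at least $1-\delta$, estimator (2) is within $\xi$ of every coupling at $r$. If the nonzero couplings exceed $2\xi$ in magnitude, thresholding at $\xi$ recovers the signed neighborhood of $r$.*

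This guarantee is for one node. For all nodes simultaneously, replace $\delta$ by $\delta/p$.

**Concluding Remarks.** Recovery of the support union becomes possible at four samples per task, and it is possible in nearly quadratic time at the same point. The constant in Theorem 4.4(a) is very large. Like the constants of the greedy single-task algorithms [2, 8], it is doubly exponential in the node weight, and we make no claim about practical performance. We do not know whether the constant $e^{O(d+\omega)}$ of exhaustive search can be attained in nearly quadratic time.

## A Summary of Notations

The norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and spectral norms. The variance of a random vector means the trace of its covariance matrix. Logarithms are natural. We write $\mathcal J_r$ for the set of blocks contained in $S_r$.

| Symbol | Value | Role |
|---|---|---|
| $b$ | $d^{\ell-1}$ | bound on the size of $\mathcal J_r$ |
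| $\beta$ | $(Qe^{8\omega})^{-(\ell-1)}$ | lower bound on conditional probabilities |
| $U$ | $Qb^2$ | upper comparison constant |
| $\kappa$ | $\beta^4/\big(16\ell b^2Q^\ell(3d)^{4\ell}\big)$ | lower comparison constant |
| $\zeta$ | $\kappa/(8bU)$ | relative score threshold |
| $\varepsilon$ | $\zeta^2/(4b)$ | threshold defining $H$ |
| $T$ | $\lceil d\beta^{-4}\varepsilon^{-2}\rceil$ | number of powers of the overlap |
| $a$ | $\lceil\ell/\varepsilon\rceil+\ell T$ | bound on the size of conditioning sets |
| $w_0$ | $2^{-T}Q^{-3a}\gamma^2$ | lower bound on $W_t$ |
| $\eta$ | $\varepsilon w_0$ | estimation accuracy |

## B Illustrative Example

Let $0<\nu\le1/6$ and $u\in[0,2]$. A task draws independent uniform signs $\sigma_1,\sigma_2$ and uses the two-node distribution
$$\pi_{x_1x_2}=\tfrac14\Big(1+\nu\sqrt u\,(\sigma_1x_1+\sigma_2x_2)+\nu^2\sigma_1\sigma_2x_1x_2\Big).\tag{4}$$
We have $|4\pi_{x_1x_2}-1|\le3\nu\le1/2$, so this is an Ising model. Each parameter is an average of terms $\pm\log(4\pi_{x_1x_2})$, and hence has magnitude at most $6\nu$.

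For $u=1$, the two nodes are independent with means $\nu\sigma_1$ and $\nu\sigma_2$. For $u\in\{0,2\}$, their covariance $\nu^2\sigma_1\sigma_2(1-u)$ has magnitude $\nu^2$. The identity
$$\operatorname{Cov}(X_1,X_2)=4\big(\sqrt{\pi_{++}\pi_{--}}+\sqrt{\pi_{+-}\pi_{-+}}\big)^2\tanh\theta_{12}$$
then gives $|\theta_{12}|\ge\nu^2$, because the sum of the square roots is at most $1/2$. For $u\ge1$, the fields satisfy
$$|\theta_1|=|\theta_2|=\frac14\log\frac{1+\nu^2+2\nu\sqrt u}{1+\nu^2-2\nu\sqrt u}\ge\nu .\tag{5}$$

Now expand the product of three copies of (4) and average over the signs. Consider a term that uses $\sigma_1x_1$ in $i$ factors, $\sigma_2x_2$ in $j$ factors, and the product term in $k$ factors. It survives only if $i+k$ and $j+k$ are even. Then $i+j$ is even and at most three, so the power $u^{(i+j)/2}$ is $1$ or $u$.

The law of three samples is therefore affine in $u$. **Taking $u=1$ and taking $u$ uniform on $\{0,2\}$ give the same three-sample law.** In the first case no task has an edge, and in the second every task has one.

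## C Proof of Theorem 4.4

The three lemmas of this section are proved in Appendix E.

### C.1 Uniform Convergence of the Scores

**Lemma C.1.** *For any integer $a\ge1$ and any $\eta>0$, put $L=(a+\ell)\log p+\log(2/\delta)$. Suppose*
$$K\ge L\Big(\frac5\eta+\frac{48}{m^2\eta^2}\Big).$$
*Then with probability at least $1-\delta$, for all $r$, all $J\in\mathcal J$ and all $A\subseteq V\setminus r$ with $|A|\le a$,*
$$\tfrac12D(J\mid A)-\eta\le\hat D(J\mid A)\le\tfrac32D(J\mid A)+\eta .\tag{6}$$

The constants in Appendix A satisfy $T\le a\le(dQe^\omega)^{c\ell}$, and $m\ge n/7$. So (3) implies the hypothesis of the lemma. From now on we assume (6). The rest of the argument is deterministic.

### C.2 Comparison with the Remaining Edge Strength

Fix $r$. For $A\subseteq V\setminus r$, put
$$\rho_A=\sum_{s\in S_r\setminus A}\rho_{rs},\qquad W(A)=\mathbb E[\rho_AY_A].$$
For a distribution $q$ on $\mathcal J$, let $\Sigma(q)$ be the block matrix $(\sqrt{q_Jq_{J'}}\,\Sigma_{JJ'})_{J,J'}$. It is the covariance of $(\sqrt{q_J}\phi_J)_J$ given $(\theta,x_A)$, and its trace is at most one.

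**Lemma C.2.** *For every $A\subseteq V\setminus r$:*

*(i) $\sum_{J\in\mathcal J_r}D(J\mid A)\ge\kappa W(A)$.*

*(ii) For almost every $\theta$, every $x_A$ and every $q$,*
$$\sum_Jq_J\|\Sigma_{rJ}\|_F^2\le U\rho_A\|\Sigma(q)\|_{\rm op}.$$
*In particular, $D(J\mid A)\le UW(A)$ for every $J$.*

By convexity, $\sum_{x_A}\mathbb P_\theta(x_A)^4\ge Q^{-3|A|}$. Hence
$$\mathbb E[\rho_{rs}Y_A]\ge Q^{-3|A|}\gamma^2\qquad(s\in S_r).\tag{7}$$
It follows that, for $|A|\le a$,
$$A\text{ passes}\iff S_r\subseteq A .\tag{8}$$
Indeed, if $S_r\subseteq A$, then $W(A)=0$, so every $\hat D(J\mid A)\le\eta$. Otherwise $W(A)\ge w_0$, and some block has $\hat D(J\mid A)\ge\kappa w_0/(2b)-\eta>\eta$.

We always have $|H|\le\ell/\varepsilon$. By (8), the algorithm stops at Step 1 exactly when $S_r\subseteq H$, and it then outputs $S_r$. It remains to bound the number of rounds.

### C.3 Pinning by Agreement

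Consider a round with $S_r\not\subseteq H$, and regard $q$ and $H$ as fixed. Draw $J_1,J_2,\dots$ independently from $q$, and independently of a fresh task and its four samples. Set $A_t=H\cup J_1\cup\dots\cup J_t$.

The average of $Y_{A_t}$ over these blocks is $Y_HR^t$. Thus $\hat D_t(J)$ is the average of $\hat D(J\mid A_t)$. Define $D_t(J)$ and $W_t$ as the corresponding averages of $D(J\mid A_t)$ and $W(A_t)$. Then
$$W_t=\sum_{s\in S_r\setminus H}M_{s,t},\qquad M_{s,t}=\mathbb E\big[\rho_{rs}\mathbf 1\{s\notin A_t\}Y_{A_t}\big].$$
For $s\notin H$, the probability that $s\notin A_t$ is at least $(1-\varepsilon)^t$. For $t<T$ we have $|A_t|\le a$, so (7) gives $W_t\ge w_0$. Averaging (6) now yields
$$\tfrac12D_t(J)-\varepsilon W_t\le\hat D_t(J)\le\tfrac32D_t(J)+\varepsilon W_t\qquad(t<T).\tag{9}$$
Since (6) is uniform in $A$, this holds even though $q$ and $H$ were computed from the data.

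For $s\in S_r\setminus H$, let $\mathbb E_{s,t}$ denote expectation under the probability density
$$\rho_{rs}\mathbf 1\{s\notin A_t\}Y_{A_t}/M_{s,t}.$$
Under this law the four samples share a value $x_{A_t}$. Let $\Sigma^s$ be the principal submatrix of $\Sigma(q)$ indexed by the blocks that do not contain $s$, evaluated at $(\theta,x_{A_t})$.

**Lemma C.3** (Pinning by agreement). *For every $s\in S_r\setminus H$,*
$$\sum_{t\ge0}\mathbb E_{s,t}\|\Sigma^s\|_F^2\le\beta^{-4}.$$

Sum this bound over the at most $d$ nodes $s$. By the choice of $T$ and Jensen's inequality, there is $t^*<T$ such that $\mathbb E_{s,t^*}\|\Sigma^s\|_F\le\varepsilon$ for all $s\in S_r\setminus H$.

The principal submatrix complementary to $\Sigma^s$ has trace at most $\sum_{J\ni s}q_J<\varepsilon$. The spectral norm of a positive semidefinite matrix is at most the sum of the spectral norms of two complementary principal submatrices. Hence $\|\Sigma(q)\|_{\rm op}\le\varepsilon+\|\Sigma^s\|_F$. By (1) and Lemma C.2(ii),
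$$\sum_Jq_JD_{t^*}(J)\le U\sum_{s\in S_r\setminus H}M_{s,t^*}\,\mathbb E_{s,t^*}\|\Sigma(q)\|_{\rm op}\le2\varepsilon UW_{t^*}.\tag{10}$$

### C.4 Analysis of the Reweighting

**Every $\mathcal C_t$ meets $\mathcal J_r$.** By Lemma C.2(ii) and (9), we have $\max_J\hat D_t(J)\le2UW_t$. By Lemma C.2(i) and (9), some $J\in\mathcal J_r$ satisfies
$$\hat D_t(J)\ge\Big(\frac\kappa{2b}-\varepsilon\Big)W_t\ge\frac\kappa{4b}W_t=2\zeta UW_t .\tag{11}$$
This block belongs to $\mathcal C_t$.

**Some $\mathcal C_t$ has small weight.** By (11), each $J\in\mathcal C_t$ has $\hat D_t(J)\ge2\zeta^2UW_t$. Since $\varepsilon\le\zeta^2U/2$, inequality (9) gives $D_t(J)\ge\zeta^2UW_t$. Markov's inequality and (10) imply
$$q(\mathcal C_{t^*})\le\frac{2\varepsilon}{\zeta^2}=\frac1{2b}.$$

**Number of rounds.** Follow the unnormalized weights, which all start at one. After $i$ executions of Step 3, their sum is at most $p^{\ell-1}e^{i/(2b)}$. Some block in $\mathcal J_r$ has been doubled at least $i/b$ times. Therefore
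$$2^{i/b}\le p^{\ell-1}e^{i/(2b)},$$
which gives $i\le6\ell b\log p$. So the algorithm never reports failure, and it outputs $S_r$.

Each round, and the final pruning, takes $O(a^2m^4Kp^{\ell-1})$ operations. Summing over rounds and nodes proves part (a).

For part (b), apply Lemma C.1 with $a=d$ and $\eta=\kappa Q^{-3d}\gamma^2/(5b)$. By (7) and Lemma C.2, equivalence (8) holds for all $|A|\le d$. Hence $S_r$ is the unique smallest passing set. ∎

## D Proofs of Theorems 4.5 and 4.6 and Proposition 4.7

### D.1 Proof of Theorem 4.5

Let $P_0$ be the task distribution in which the nodes are independent with means $\nu\sigma_s$, for independent uniform signs $\sigma_s$.

By greedy edge coloring, the edges of $G$ can be partitioned into $2d$ matchings, some possibly empty. A task chooses one of them uniformly. On each matched pair it independently uses (4), with $u$ uniform on $\{0,2\}$. Unmatched nodes are treated as in $P_0$.

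By Appendix B, the three-sample law equals that of $P_0$, whichever matching is chosen. The support union is $G$, and node weights are at most $12\nu\le\omega$. Every edge has $\mathbb E\theta_{rs}^2\ge\nu^4/(2d)\ge\gamma^2$.

To remove the fields, replace a sample $(X_1,X_2)$ from (4) by $(X_0,X_0X_1,X_0X_2)$, where $X_0$ is a fresh uniform sign. This is a three-node Ising model without fields, with couplings $\theta_1,\theta_2,\theta_{12}$. The support union is a path when $u=1$, and a triangle when $u$ is uniform on $\{0,2\}$. Both choices are admissible by the bounds in Appendix B, including (5), and they have the same three-sample law. Making either choice on each of $\lfloor p/3\rfloor$ independent triples proves the second claim. ∎

### D.2 Proof of Theorem 4.6

We use Fano's inequality [6] in the following form. Suppose $N\ge16$ admissible distributions have distinct support unions, and the law of one task's samples under each has Kullback–Leibler divergence at most $\Delta$ from a common law. Then the average probability of recovery is at most $(K\Delta+\log2)/\log N$. So recovery with probability greater than $1/2$ requires
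$$K\ge\frac{\log N}{4\Delta}.\tag{12}$$

**Part (a).** For each pair of nodes, consider tasks whose only nonzero parameter is a coupling $\sigma\gamma$ on that pair, where $\sigma$ is a uniform sign. Let $\sigma'$ be an independent copy of $\sigma$. Relative to the uniform law, the $n$ samples satisfy
$$1+\chi^2=\mathbb E(1+\sigma\sigma'\tanh^2\gamma)^n\le\cosh(n\gamma^2)\le e^{n^2\gamma^4/2}.$$
The divergence is at most $\log(1+\chi^2)$. So (12) with $N=\binom p2$ gives $K\ge(\log p)/(2n^2\gamma^4)$.

Next, let $S$ be a uniformly random subset of a fixed matching with $\lfloor p/2\rfloor$ edges. In each task, every edge of $S$ independently has coupling $\omega$ with probability $\alpha=\gamma^2/\omega^2\le1/4$, and coupling zero otherwise. Even if all task parameters are revealed, the optimal probability of recovery is
$$\big(1-\tfrac12(1-\alpha)^K\big)^{\lfloor p/2\rfloor}.$$
If $K\le(\log p)/(4\alpha)$, then $(1-\alpha)^K\ge e^{-2\alpha K}\ge p^{-1/2}$. The probability of recovery is then at most $\exp\{-(p-1)/(4\sqrt p)\}<1/2$.

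**Part (b).** Consider nodes $1,\dots,d+1$. Set $\theta_{12}=0$, and let all other couplings range over $[\tau/2,\tau]$. Choose $\tau\le\omega/d$ so small that the $n$-sample mass function $L_\theta$ is always at most twice the uniform one. We require $\gamma\le\tau/2$.

Let $x_s\in\{-1,+1\}^n$ be the observations at node $s$. Let $\Gamma$ list the inner products $\langle x_s,x_t\rangle$ over all pairs except $\{1,2\}$. Then $L_\theta\propto e^{\langle\theta,\Gamma\rangle}$.

For distinct vectors $g$, the functions $\theta\mapsto e^{\langle\theta,g\rangle}$ are linearly independent on the parameter box. Hence the $L_\theta$ span all functions of $\Gamma$. Choose a basis among them, and let $L_0$ be its average. Any mass function that depends only on $\Gamma$ and is sufficiently close to $L_0$ has positive coefficients in this basis. It therefore comes from an admissible task distribution without the edge $\{1,2\}$.

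Now draw a basis element uniformly and add the coupling $\theta_{12}=\pm\gamma$, with a uniform sign. Call the resulting law $L_\gamma$. For each basis element, this multiplies the mass function by
$$\frac12\sum_{\sigma=\pm1}\prod_{i=1}^n\frac{1+\sigma x_{1,i}x_{2,i}\tanh\gamma}{1+\sigma\,\mathbb E_\theta[X_1X_2]\tanh\gamma}=1+O(n^2\gamma^2).$$
The first-order terms cancel, and the implied constant is absolute when $n\gamma\le1/2$. Thus $L_\gamma=L_0\,(1+O(n^2\gamma^2))$.

Let $F$ be the matrix with columns $x_3,\dots,x_{d+1}$. Let $\mathcal B$ be the event that $F$ has rank less than $n$. This event is determined by $\Gamma$. Outside $\mathcal B$,
$$\langle x_1,x_2\rangle=(F^Tx_1)^T(F^TF)^{+}(F^Tx_2),$$
where $+$ denotes the pseudoinverse. So outside $\mathcal B$, the law $L_\gamma$ also depends only on $\Gamma$. Define
$$L'=L_\gamma\ \text{ outside }\mathcal B,\qquad L'=\frac{L_\gamma(\mathcal B)}{L_0(\mathcal B)}L_0\ \text{ on }\mathcal B .$$
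This is a mass function depending only on $\Gamma$, and $L'=L_0\,(1+O(n^2\gamma^2))$. For $\gamma\le\gamma_0(d,\omega)$, it comes from an admissible task distribution without the edge $\{1,2\}$. Moreover,
$$\mathrm{KL}(L_\gamma\|L')\le\chi^2(L_\gamma\|L')=O(n^4\gamma^4)\,L_0(\mathcal B).$$

A uniform sign vector lies outside a given proper subspace with probability at least $1/2$. Since $n\le(d-1)/4$, Hoeffding's inequality gives
$$L_0(\mathcal B)\le2\,\mathbb P\big(\mathrm{Bin}(d-1,\tfrac12)<n\big)\le2e^{-(d-1)/8}.$$
Take $N=\lfloor p/(d+1)\rfloor$ independent groups of nodes, and leave any remaining nodes isolated. In the $j$th task distribution, group $j$ has law $L_\gamma$ and the other groups have law $L'$. Apply (12), with all groups having law $L'$ as the reference. ∎

### D.3 Proof of Proposition 4.7

The loss is $2$-Lipschitz in the linear predictor, and there are at most $d+1$ features, each bounded by one. The Rademacher bound for an $\ell_1$ ball, together with contraction and bounded differences [12], shows that (2) has population excess risk $O\big(\omega\sqrt{\log(2d/\delta)/n'}\big)$ with probability at least $1-\delta$.

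The population gradient vanishes at the true parameter. At a predictor $z\in[-\omega,\omega]$, the loss has second derivative $\operatorname{sech}^2z\ge e^{-2\omega}$. Also $\operatorname{Var}(X_s\mid X_{V\setminus s})\ge e^{-2\omega}$. So for an error vector $v$ and any $s\in S_r$, the excess risk is at least
$$\tfrac12e^{-2\omega}\,\mathbb E\langle v,(1,X_{S_r})\rangle^2\ge\tfrac12e^{-4\omega}v_s^2 .$$
Comparing the two bounds proves the claim. ∎

## E Proof of Lemmas for Theorem 4.4

By Assumption 4.2, changing one coordinate changes $\mathbb P_\theta(x)$, and each of its marginals, by a factor of at most $e^{2\omega}$. It therefore changes
$$\tilde{\mathbb P}(x)\propto\mathbb P_\theta(x_A)^3\,\mathbb P_\theta(x)$$
by a factor of at most $e^{8\omega}$. This gives the following fact.

**(F)** Under both $\mathbb P_\theta$ and $\tilde{\mathbb P}$, every configuration of a block has probability at least $\beta$, given all the other coordinates.

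### E.1 Proof of Lemma C.1

Fix $r,J,A$, and put $\psi=Y_AZ_rZ_J\in[-1,1]$. Let $D_\theta\in[0,1]$ be the quantity in (1). Writing $x_A=X^1_A$ and using $\|B^{12}\|_F\le1$, we have
$$\big|\mathbb E[\psi\mid\theta,X^1]\big|\le\mathbb P_\theta(x_A)^3\,\|\Sigma_{rJ}(\theta,x_A)\|_F .$$
Given $\theta$, the second moment of the left side is therefore at most $D_\theta$. The same holds for each of the other three samples.

Consider two quadruples from one task, and the conditional mean of the product of their values of $\psi$. It equals $D_\theta^2$ if they share no sample, and it is at most $D_\theta$ if they share exactly one. The fraction of pairs sharing at least two samples is at most $6/m^2$. So the average of $\psi$ within a task has second moment at most $D+6/m^2$, where $D=D(J\mid A)$.

By Bernstein's inequality across tasks, with probability at least $1-2e^{-L}$,
$$|\hat D-D|\le\sqrt{\frac{2(D+6/m^2)L}K}+\frac{4L}{3K}\le\frac D2+\sqrt{\frac{12L}{m^2K}}+\frac{7L}{3K}\le\frac D2+\eta .$$
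A union bound over the at most $p^{a+\ell}$ triples $(r,J,A)$ completes the proof. ∎

### E.2 Proof of Lemma C.2

Fix $\theta$. Almost surely, every nonzero potential containing $r$ is indexed by a subset of $S_r\cup r$. Define
$$\mathcal I=\{I: r\in I\subseteq S_r\cup r,\ |I|\le\ell,\ I\not\subseteq A\cup r\},\qquad \mu=\max_{I\in\mathcal I}\|\theta_I\|_\infty,$$
with $\mu=0$ if $\mathcal I$ is empty. Then $|\mathcal I|\le b$ and $\mu^2\le\rho_A\le\ell b\mu^2$.

Let $h(x)\in\mathbb R^{\mathcal X}$ be the local field at $r$:
$$h_y(x)=\sum_{I\ni r}\theta_I(y,x_{I\setminus r}).$$
Its entries sum to zero and have magnitude at most $\omega$. The vector $f=\mathbb E_\theta[\phi_r\mid X_{V\setminus r}]$ has entries $f_y=e^{h_y}/\sum_{y'}e^{h_{y'}}\ge\beta$.

The Jacobian of $h\mapsto f$ has quadratic form $v\mapsto\min_{z}\sum_yf_y(v_y-z)^2$. For vectors $v$ summing to zero, this lies between $\beta\|v\|^2$ and $\|v\|^2$. Integrating along the segment between two values $h,h'$ gives
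$$\|f-f'\|\le\|h-h'\|,\qquad\langle f-f',h-h'\rangle\ge\beta\|h-h'\|^2 .\tag{13}$$
Since $r\notin A\cup J$, we also have $\Sigma_{rJ}=\operatorname{Cov}_\theta(f,\phi_J\mid x_A)$.

**Proof of (ii).** Given $x_A$, only the terms of $h$ indexed by $\mathcal I$ vary. By (13),
$$\operatorname{Var}(f\mid x_A)\le\operatorname{Var}(h\mid x_A)\le Qb^2\mu^2\le U\rho_A .$$
For any scalar $g$ and random vector $\Phi$, the Cauchy–Schwarz inequality gives
$$\|\operatorname{Cov}(g,\Phi)\|^2\le\operatorname{Var}(g)\,\|\operatorname{Cov}(\Phi)\|_{\rm op}.$$
Apply this with $g=f_y$ and $\Phi=(\sqrt{q_J}\phi_J)_J$, and sum over $y$. The final claim follows from (1) by taking $q$ to be a point mass.

**Proof of (i).** We may assume $\mu>0$. Apply (13) to two independent samples given $x_A$. This yields
$$\begin{aligned}\beta\operatorname{Var}(h\mid x_A)&\le\sum_y\operatorname{Cov}(f_y,h_y\mid x_A)=\sum_{I\in\mathcal I}\langle\theta_I,\Sigma_{r,I\setminus r}\rangle\\&\le\mu\sqrt{Q^\ell b}\,\Big(\sum_{J\in\mathcal J_r}\|\Sigma_{rJ}\|_F^2\Big)^{1/2}.\end{aligned}\tag{14}$$
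The law $\tilde{\mathbb P}$ has marginal proportional to $\mathbb P_\theta(x_A)^4$ on $A$, and it agrees with $\mathbb P_\theta$ given $x_A$. We next bound $\tilde{\mathbb E}\operatorname{Var}(h\mid X_A)$ from below.

Choose $I^*\in\mathcal I$ maximizing $(3d)^{|I|}\|\theta_I\|_\infty$. Put $J^*=I^*\setminus r$ and $\mu_*=\|\theta_{I^*}\|_\infty$, so that $\mu_*\ge(3d)^{-\ell}\mu$. At most $d^j$ members of $\mathcal I$ contain $I^*$ and exactly $j$ further nodes. Hence
$$\sum_{I\supsetneq I^*}\|\theta_I\|_\infty\le\mu_*\sum_{j\ge1}3^{-j}=\mu_*/2 .$$

Let $\Pi=\prod_{s\in J^*}(\mathrm{Id}-\mathrm{Av}_s)$, where $\mathrm{Av}_s$ averages uniformly over $x_s$. This operator annihilates any function that omits a coordinate of $J^*$. In particular it annihilates $\mathbb E_\theta[h\mid X_A]$, because $J^*\not\subseteq A$. By the canonical form, it fixes $\theta_I$ whenever $I\supseteq I^*$. So $g=h-\mathbb E_\theta[h\mid X_A]$ satisfies
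$$\Pi g_y(x)=\sum_{I\supseteq I^*}\theta_I(y,x_{I\setminus r}).$$

Fix the coordinates outside $J^*$. At a point $(y,x_{J^*})$ maximizing $|\theta_{I^*}|$, the right side has magnitude at least $\mu_*/2$. Since $\Pi$ is an orthogonal projection on functions of $x_{J^*}$, we get $\sum_{x_{J^*}}\|g(x)\|^2\ge\mu_*^2/4$. By (F),
$$\tilde{\mathbb E}\operatorname{Var}(h\mid X_A)=\tilde{\mathbb E}\|g\|^2\ge\beta\mu_*^2/4 .$$
Averaging (14) under $\tilde{\mathbb P}$ and using Jensen's inequality gives
$$\tilde{\mathbb E}\sum_{J\in\mathcal J_r}\|\Sigma_{rJ}\|_F^2\ge\frac{\beta^4\mu_*^4}{16\mu^2Q^\ell b}\ge\kappa\rho_A .$$
Multiply by $\sum_{x_A}\mathbb P_\theta(x_A)^4$, average over $\theta$, and use (1). ∎

### E.3 Proof of Lemma C.3

Put $R_s=\sum_{J\not\ni s}q_JY_J\in[0,1]$. Averaging over $J_1,\dots,J_t$ gives
$$M_{s,t}=\mathbb E[\rho_{rs}Y_HR_s^t]>0,\qquad \mathbb E_{s,t}[R_s^j]=M_{s,t+j}/M_{s,t}.$$
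Set $u_t=M_{s,t+1}/M_{s,t}\in(0,1]$. Then
$$\operatorname{Var}_{s,t}(R_s)=u_t(u_{t+1}-u_t).$$
So the sequence $u_t$ is nondecreasing, and
$$\sum_{t\ge0}\operatorname{Var}_{s,t}(R_s)\le\sum_{t\ge0}(u_{t+1}-u_t)\le1 .\tag{15}$$

Under $\mathbb E_{s,t}$, condition on $\theta$, on $J_1,\dots,J_t$, and on the common value $x_{A_t}$. The four samples are then independent with law $\mathbb P_\theta(\cdot\mid x_{A_t})$. Write $\phi_{J,z}=\pi_{J,z}+\bar\phi_{J,z}$, where $\pi_{J,z}$ is the conditional probability that $X_J=z$. Since $Y_J=\sum_z\prod_{i=1}^4\phi_{J,z}(X^i)$,
$$R_s=\sum_{E\subseteq\{1,2,3,4\}}\ \sum_{J\not\ni s}\sum_z q_J\,\pi_{J,z}^{\,4-|E|}\prod_{i\in E}\bar\phi_{J,z}(X^i).$$
The terms belonging to different sets $E$ are orthogonal. Keeping only $E=\{1,2\}$, we see that the conditional variance of $R_s$ is at least
$$\sum_{J,J'\not\ni s}\ \sum_{z,z'}q_Jq_{J'}\,\pi_{J,z}^2\,\pi_{J',z'}^2\,\Sigma_{JJ'}(z,z')^2 .$$
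By (F), each $\pi_{J,z}$ is either zero or at least $\beta$. When it is zero, the corresponding covariances vanish. The last display is therefore at least $\beta^4\|\Sigma^s\|_F^2$. The law of total variance gives
$$\operatorname{Var}_{s,t}(R_s)\ge\beta^4\,\mathbb E_{s,t}\|\Sigma^s\|_F^2 .$$
Summing over $t$ and using (15) proves the lemma. ∎
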